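# Variant Specific Vaccine Effects When Trial Participants Infect Each Other

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sieve analysis compares the efficacy of a vaccine against different variants of a pathogen. Its causal justification assumes that trial participants do not infect each other. We ask when this assumption can be dropped, allowing repeated exposure on an unknown contact network where one assignment may change every outcome. In a general transmission model, the answer depends on the graph of cross-immunity between the variants. Under 1:1 randomization, uniformly consistent estimation is possible if and only if this graph is complete bipartite, and the conventional estimator then attains the minimax rate $n^{-1/4}$. Thus two mutually exclusive variants can be compared on any network. If a third circulates, no estimator is uniformly consistent, even when the entire transmission tree is observed. We also optimize over all randomization designs. With two mutually exclusive variants, the optimal placebo arm has size of order $n^{4/5}$ and the minimax rate is $n^{-2/5}$. With three or more, these become $n^{2/3}$ and $n^{-1/3}$. For most other patterns of cross-immunity, no design permits uniformly consistent estimation.

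## 1. Introduction

A vaccine may protect well against one variant of a pathogen and poorly against another. Such sieve effects are usually measured by dividing two variant specific risk ratios from a randomized trial (Gilbert et al., 1998). Perényi & Stensrud (2024) gave this ratio a causal interpretation through estimands that condition or intervene on exposure. They allow interference in the population where the vaccine will be used, but take the trial participants to be iid. They work with two variants, a choice that is purely notational in the iid setting.

When a trial enrolls much of a village or a sexual network, the participants are themselves a source of infection. Competition between variants then creates an unusual kind of interference. Vaccinating a person who would have caught variant 1 protects their contacts against variant 1. Vaccinating a person who would have caught variant 2 leaves their contacts available to variant 1. Which of these happens depends on the other assignments, so even the sign of a spillover effect is not fixed.

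Existing guarantees do not cover this setting. Consistency results for direct effects bound the number of interfering pairs (Sävje et al., 2021), require interference to decay with distance (Leung, 2022), or take outcomes to be smooth in the fraction of treated neighbors (Li & Wager, 2022; Park & Wager, 2026). Each of these conditions can fail when one infection starts an outbreak. Choi (2017) leaves the network unrestricted but assumes monotone effects. Kandiros et al. (2026) bound the minimax risk over designs and estimators, for a known interference graph and contrasts of fixed exposures. Work on contagion has clarified what direct effects mean and when they are identified (Halloran & Struchiner, 1995; Cai et al., 2021; Eck et al., 2022), for a single pathogen.

In this article, we determine how accurately a sieve effect can be estimated without restricting the contact network or the strength of interference. Table 1 summarizes the results. The number of variants turns out to matter: a balanced trial can compare two competing variants, and in general it cannot do so in the presence of a third.

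The distinction has a precedent in ecology, where competition between two species is monotone and competition between many can produce arbitrary dynamics (Smale, 1976). Our comparison lemma extends the monotone coupling of the two-type Richardson model (Häggström & Pemantle, 2000). We combine it with the observation that the sign of a participant's spillover is settled before their own treatment has any consequence. This lets us adapt the influence bound for monotone Boolean functions (O'Donnell, 2014) to outcomes that are not monotone. One of our lower bounds adapts the random formulas of Talagrand (1996).

### 1.1. A trial where the sieve estimate is a coin toss

To fix ideas, consider a large 1:1 trial with three mutually exclusive variants. Appendix C.3 constructs an epidemic in which each participant can be exposed to only one variant and the vaccine never hastens a transmission. The true ratio of the risk ratios for variants 1 and 2 converges to $5/8$. The conventional estimate is close to $1$ in half of the randomizations and close to $1/4$ in the other half. In both cases, the usual confidence interval has length of order $n^{-1/2}$. Our results show that no such example exists with two variants.

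## 2. Data structure and preliminary assumptions

A finite population $V$ contains the participants $1,\dots,n$. Let $A_i=1$ denote vaccine and $A_i=0$ placebo, and give non-participants the value $0$. A *design* is any distribution of $A\in\{0,1\}^n$. We write $K$ for the number of placebo recipients and $k=\mathbb E K$. In a *Bernoulli design*, the $A_i$ are independent with $\mathbb P(A_i=1)=p=1-q$, so that $k=qn$.

There are $J\ge2$ variants, which form the vertices of a connected *cross-immunity graph* $\Gamma$. Infection with a variant prevents later infection with that variant and with its neighbors in $\Gamma$. When $\Gamma$ is complete, the variants are mutually exclusive, as in Perényi & Stensrud (2024).

An *epidemic* specifies two kinds of times for all distinct $u,v\in V$ and all variants $j$:

- $\eta_v^j(a_v)\in(0,\infty]$ is the time at which variant $j$ reaches $v$ from outside $V$.
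- $\varphi_{uv}^j(s;a_u,a_v)\in(s,\infty]$ is the time at which variant $j$ reaches $v$ from $u$, if $u$ acquired it at time $s$.

Here "reaches" refers to a contact sufficient to infect $v$ in the absence of immunity from earlier infection. Under the assignment $a$, variant $j$ arrives at $v$ at time
$$
C_v^j=\min\Big\{\eta_v^j(a_v),\ \min_{u\neq v}\varphi_{uv}^j(T_u^j;a_u,a_v)\Big\},
$$
where $\varphi(\infty)=\infty$. The infection time is $T_v^j=C_v^j$, unless some neighbor $j'$ of $j$ has $(T_v^{j'},j')<(C_v^j,j)$ in lexicographic order. In that case $j$ is *blocked* and $T_v^j=\infty$. Processing arrivals chronologically determines all these times. The outcomes are $Y_{vj}(a)=I(T_v^j\le\tau)$, where $\tau$ is the fixed end of follow-up.

**Assumption 1** (No harm). The functions $\eta$ and $\varphi$ are nondecreasing in each treatment argument.

Assumption 1 concerns single contacts. It allows leaky and all-or-none protection, as well as effects on infectiousness, all varying freely between people and variants. Vaccination can still increase the risk of one variant by preventing another.

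**Assumption 2** (Order preservation). Each $\varphi_{uv}^j(s;a_u,a_v)$ is nondecreasing in $s$.

Assumption 2 holds in time-homogeneous SIR and SEIR models with arbitrary latent and infectious periods. It also holds for persistent infections of constant infectiousness, with contacts that vary arbitrarily in calendar time. Stochastic models are covered by conditioning on all randomness other than $A$. We impose Assumptions 1 and 2 throughout.

## 3. Estimands

Let $Y_{ij}^b=Y_{ij}(b,A_{-i})$ be the outcome of participant $i$ under treatment $b$, with everyone else treated as in the trial. Define the potential and observed case counts
$$
M_{bj}=\sum_{i=1}^nY_{ij}^b,\qquad N_{bj}=\sum_{i=1}^nI(A_i=b)\,Y_{ij}^b .
$$

**Definition 1** (Sieve contrast). For variants $j\neq j'$,
$$
\theta_{jj'}=\log\left(\frac{M_{1j}}{M_{0j}}\Big/\frac{M_{1j'}}{M_{0j'}}\right).
$$

This is an assignment-conditional effect in the sense of Halloran & Struchiner (1995) and Sävje et al. (2021). It describes the outbreak that took place. An average over assignments would also involve outbreaks about which the trial may contain no information.

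**Remark 1.** Suppose that $\Gamma$ is complete. Let $E_i$ be the set of variants that would reach $i$ by time $\tau$ under placebo if $i$ transmitted nothing. Then $E_i$ does not depend on $A_i$, and $Y_{ij}^b=1$ implies $j\in E_i$. These are the assumptions of no effect on exposure, exposure necessity and no cross-infectivity of Perényi & Stensrud (2024). For a uniformly chosen participant, their $CECE(j)$ equals $M_{1j}/M_{0j}$, because the number exposed cancels. Their $CCS$ and $CCE$ both equal $\exp\theta_{12}$. Their unique exposure assumption states that $|E_i|\le1$.

To keep the ratios well defined, let $\mathcal E$ be the class of epidemics, on populations of any size, such that $M_{bj}\ge n/(4J)$ for all $b$, $j$ and all assignments. The *conventional estimator* replaces $M_{bj}$ in Definition 1 by $N_{bj}/p_b$, where $p_1=p$ and $p_0=q$. This gives the usual log ratio of risk ratios. In statements about risk, we first project each $N_{bj}/p_b$ onto $[n/(8J),2n]$.

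A general estimator may use the *full record*, consisting of $A$ and the time, variant and source of every infection in $V$ during follow-up. The loss of an estimator and the minimax risk of a design are
$$
L=\max_{j\ne j'}|\hat\theta_{jj'}-\theta_{jj'}|,\qquad \mathcal R=\inf_{\hat\theta}\sup_{\mathcal E}\mathbb E L^2 .
$$

## 4. Estimability of the sieve contrast

### 4.1. Classification by cross-immunity

Call $\Gamma$ *exceptional* if it is obtained from a complete bipartite graph by deleting a nonempty set of disjoint edges. Every other connected graph belongs to exactly one class in Table 1.

| Class | Cross-immunity graph | Squared error $\rho(k)$ | Error at 1:1 | Optimal $k$ | Optimal error |
|---|---|---|---|---|---|
| I | Two variants | $\frac1{k+1}+\frac{k^{3/2}}{n^2}$ | $n^{-1/4}$ | $n^{4/5}$ | $n^{-2/5}$ |
| II | Complete, $J\ge3$ | $\frac1{k+1}+\frac{k^{2}}{n^2}$ | $1$ | $n^{2/3}$ | $n^{-1/3}$ |
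| III | Complete bipartite, $J\ge3$ | $(k+1)^{-1/2}$ | $n^{-1/4}$ | $n/2$ | $n^{-1/4}$ |
| IV | Any other non-exceptional graph | $1$ | $1$ | – | $1$ |

*Table 1. Orders of the minimax error with $n$ participants and an expected number $k$ of placebo recipients. "Error" is root mean squared error.*

The following is our main result.

**Proposition 1** (Minimax risk). *Let $n\ge16J$. There are constants $0<c<C$, depending only on $\Gamma$, with the following properties.*

*(a) In classes I–IV, under the Bernoulli design with $1\le k\le n/2$, the conventional estimator satisfies $\sup_{\mathcal E}\mathbb EL^2\le C\rho(k)$.*

*(b) In classes I–IV, every design satisfies $\mathcal R\ge c\rho(k)$.*

*(c) If $\Gamma$ is not complete bipartite, every design satisfies $\mathcal R\ge ck^2/n^2$.*

*The lower bounds hold already for populations with $|V|\le Cn$. If $\Gamma$ is complete, they hold for $\theta_{12}$ alone and under unique exposure.*

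Part (a) is proved in Appendix B, and parts (b) and (c) in Appendix C. For balanced trials, we obtain a dichotomy that includes the exceptional graphs.

**Corollary 1** (Balanced trials). *Consider the Bernoulli design with $p=1/2$. If $\Gamma$ is complete bipartite, the conventional estimator attains the minimax rate $n^{-1/4}$. Otherwise, every sequence of estimators satisfies*
$$
\liminf_{n\to\infty}\ \sup_{\mathcal E}\ \mathbb P(L\ge 1/10)\ \ge\ 1/2 .
$$

### 4.2. Why two groups of variants are special

Let $S_i$ be the time of the first infection of participant $i$ under $(0,A_{-i})$. Let $F_i$ be the variant of that infection, with $F_i=0$ if $S_i>\tau$. Neither depends on $A_i$. List the participants as $i_1,\dots,i_n$ in increasing order of $(S_i,i)$.

**Lemma 1** (Sequential revelation). *For each $s$, the pair $(i_s,F_{i_s})$ is a function of the sequence $A_{i_1},\dots,A_{i_{s-1}}$.*

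For a function $f$ of the assignment, write $D_lf=f(0,A_{-l})-f(1,A_{-l})$.

**Lemma 2** (Sign of the spillover). *Let $\Gamma$ be complete bipartite with sides $P$ and $Q$. Set $\sigma_l=1$ if $F_l\in P$, $\sigma_l=-1$ if $F_l\in Q$, and $\sigma_l=0$ if $F_l=0$. For every participant $l$ and every $v\in V$,*
$$
|D_lY_{vj}|=\sigma_lD_lY_{vj}\quad(j\in P),\qquad |D_lY_{vj}|=-\sigma_lD_lY_{vj}\quad(j\in Q).
$$

The sign $\sigma_l$ varies with the other assignments. By Lemma 1, however, $\sum_l\sigma_l(A_l-p)$ is a sum of martingale differences under a Bernoulli design. This limits the expected number of assignments that can each change a given outcome, and gives part (c) of the next result.

**Proposition 2** (Error of the case counts). *Consider any epidemic and any Bernoulli design, and let $\Delta_{bj}=N_{bj}-p_bM_{bj}$.*

*(a) For every $\Gamma$, $\ \mathbb E\Delta_{1j}^2\le2k^2+k$.*

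*(b) If $\Gamma$ is complete, $\ \mathbb E\Delta_{0j}^2=pq\,\mathbb EM_{0j}\le k$.*

*(c) If $\Gamma$ is complete bipartite, $\ \mathbb E\Delta_{bj}^2\le npq+\tfrac12(npq)^{3/2}$ for $b=0,1$.*

With three mutually exclusive variants, variant 1 can block variant 2, which frees variant 3, which blocks variant 1. The epidemic can then evaluate any Boolean function of the assignment, including the parity of $K$. This is the source of the example in Section 1.1.

**Remark 2** (Rare events). Let $\Gamma$ be complete bipartite and $p=1/2$. Write $M$ for the number of participants with $F_i\ne0$. Appendix B also shows that
$$
\mathbb E\Delta_{bj}^2\le\tfrac14\mathbb EM_{bj}+\tfrac14\sqrt{\mathbb EM\cdot\operatorname{Var}(N_{0j}+N_{1j})}.\tag{1}
$$
This bound involves numbers of cases rather than $n$. It gives the usual square-root error when the variance of the case count is of the order of its mean.

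### 4.3. Typical errors

The term $k^{3/2}/n^2$ in Table 1 could, in principle, be due to rare assignments. The next result rules this out, at the price of a surrounding population that may be exponentially large.

**Proposition 3.** *There are absolute constants $c>0$ and $k_0$ such that, for every $\Gamma$, $n\ge16J$, $k_*\ge k_0$, design and estimator,*
$$
\sup_{\mathcal E}\mathbb P\big(L\ge c\,k_*^{3/4}/n\big)\ge\tfrac1{80}\,\mathbb P(K\ge2k_*).
$$

## 5. On the choice of design

For mutually exclusive variants, the two arms play different roles. A placebo recipient's outcome is settled at the first sufficient contact, so the placebo arm is as precise as a random sample. The difficult quantity is what would have happened to the placebo recipients had they been vaccinated. A smaller placebo arm makes this quantity a smaller part of $M_{1j}$. Balancing the two errors gives the allocations in Table 1, and by Proposition 1(b) no other design improves their order.

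The allocation also affects the estimand. With a small placebo arm, $\theta_{jj'}$ describes an almost fully vaccinated cohort, which may be close to the conditions after roll-out.

The relevant graph describes the strains that circulate, however they are grouped in the analysis. Classifying viruses as matched or mismatched, as Rolland et al. (2012) did for HIV, does not by itself place a trial in class I. In Appendix C.3, the third variant affects $\theta_{12}$ only through infections of non-participants.

## 6. Testing and estimation

Proposition 3 shows that errors need not be of order $n^{-1/2}$, even with two variants. The usual confidence interval is nevertheless valid if the first exposure decides the outcome in both arms.

**Assumption 3** (Decisive first exposure). There are constants $y_{ij}\in\{0,1\}$ such that $Y_{ij}^1=y_{ij}Y_{ij}^0$ under every assignment.

For complete $\Gamma$, this holds for an all-or-none vaccine under unique exposure. Unique exposure alone is not enough, because it permits repeated contact with the same variant.

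**Proposition 4.** *Let $\Gamma$ be complete, let Assumption 3 hold, and use a Bernoulli design with fixed $p\in(0,1)$. Suppose that $s_n\to\infty$ and $M_{bj}/s_n\to\mu_{bj}$ in probability, for constants $\mu_{bj}>0$, $b=0,1$ and $j=1,2$. Then the interval of Woolf (1955),*
$$
\log\frac{N_{11}N_{02}}{N_{01}N_{12}}\ \pm\ z_{1-\alpha/2}\Big(\frac1{N_{11}}+\frac1{N_{01}}+\frac1{N_{12}}+\frac1{N_{02}}\Big)^{1/2},
$$
*covers $\theta_{12}$ with asymptotic probability at least $1-\alpha$.*

## 7. Discussion

The conventional sieve estimator remains consistent under transmission between participants when two variants, or two groups of variants, exclude each other. No knowledge of the network is needed. For every other connected pattern of cross-immunity, the analysis of a balanced trial requires a further assumption, such as sparse contact or a decisive first exposure.

The epidemics in our lower bounds are artificial. They show what randomization alone can guarantee, and do not suggest that typical trials have errors of this size. Our upper bounds are proved for Bernoulli designs with a fixed end of follow-up. One case remains open. For exceptional graphs, such as a path on four variants, Proposition 1(c) rules out any fixed allocation ratio, but we do not know whether a vanishing placebo fraction permits uniformly consistent estimation.

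## Appendix

### A. Proofs of the lemmas

#### A.1. Proof of Lemma 1

Until $i$ is first infected, everyone else evolves as if $i$ were absent. The first arrival at $i$ is never blocked. By Assumption 1, $i$ is therefore not infected before $S_i$ under either treatment. Moreover, transmission takes positive time. Hence, if $S_i\ge t$, the infections strictly before $t$ and the treatments of those infected determine whether $S_i=t$ and, if so, the value of $F_i$.

We use induction on $s$. Suppose that the assignments $a$ and $a'$ give the same $i_1,\dots,i_{s-1}$ and agree on these participants. Let $t$ be the smallest of the values $S_i(a)$ and $S_i(a')$ over the remaining participants.

If $t=\infty$, the remaining participants are ordered by index and have $F_i=0$ under both assignments. Otherwise, none of them is infected before $t$ under either assignment, so the two epidemics coincide before $t$. The remaining participants with $S_i=t$, and their values $F_i$, are then the same under $a$ and $a'$. This set is nonempty, and $i_s$ is its smallest element. ∎

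#### A.2. Proof of Lemma 2

If $F_l=0$, then $l$ is uninfected at time $\tau$ under both treatments, and no outcome changes. By symmetry, it remains to consider $F_l\in P$.

Write $T,C$ for the times under $a_l=0$ and $\tilde T,\tilde C$ for those under $a_l=1$. Under $a_l=0$, the first infection of $l$ blocks all of $Q$, so $l$ never acquires a variant in $Q$. It suffices to show that, for all $v$,
$$
T_v^j\le\tilde T_v^j\quad(j\in P),\qquad \tilde T_v^j\le T_v^j\quad(j\in Q).\tag{2}
$$
Suppose not. Choose a violating pair $(v,j)$ for which $(t,j)$ is smallest, where $t=\min(T_v^j,\tilde T_v^j)<\infty$.

*Case $j\in P$.* Here $\tilde T_v^j=\tilde C_v^j=t<T_v^j$. This arrival comes from outside or from some $u$ with $\tilde T_u^j<t$. In the latter case, $T_u^j\le\tilde T_u^j$ by minimality. In both cases, Assumptions 1 and 2 give $C_v^j\le t$.

Thus $j$ is blocked at $v$ under $a_l=0$, by some $j'\in Q$ with $(T_v^{j'},j')<(t,j)$. Minimality gives $\tilde T_v^{j'}\le T_v^{j'}$. Then $j'$ also blocks $j$ under $a_l=1$, a contradiction.

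*Case $j\in Q$.* Here $T_v^j=C_v^j=t<\tilde T_v^j$. Neither $v$ nor its source is $l$, so their treatments are the same in both epidemics. Minimality and Assumption 2 give $\tilde C_v^j\le t$.

Thus some $j'\in P$ has $(\tilde T_v^{j'},j')<(t,j)$. Minimality gives $T_v^{j'}\le\tilde T_v^{j'}$. Then $j'$ blocks $j$ under $a_l=0$, a contradiction. ∎

### B. Upper bounds

#### B.1. Three identities

Consider a Bernoulli design. Let $f=(f_1,\dots,f_n)$, where $f_i$ does not depend on $A_i$, and put $\delta(f)=\sum_i(A_i-p)f_i$. For any function $g$, averaging over $A_l$ in the $l$th term gives
$$
\mathbb E[g\,\delta(f)]=-pq\sum_l\mathbb E[f_l\,D_lg].\tag{3}
$$
For $i\ne l$, the factors $(A_l-p)f_i$ and $(A_i-p)f_l$ are independent given the other $n-2$ assignments. This gives the discrete Skorokhod isometry (see Privault, 2008),
$$
\mathbb E\,\delta(f)^2=pq\sum_i\mathbb Ef_i^2+p^2q^2\sum_{i\ne l}\mathbb E[D_lf_i\,D_if_l].\tag{4}
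$$

By Lemma 1, fixing the values of $A_{i_1},\dots,A_{i_{s-1}}$ fixes $i_1,\dots,i_s$ and places no condition on the remaining assignments. Hence $A_{i_1},\dots,A_{i_n}$ are iid Bernoulli$(p)$. If each $f_i$ is a fixed function of $(i,F_i)$, the terms $(A_{i_s}-p)f_{i_s}$ are martingale differences, and
$$
\mathbb E\,\delta(f)^2=pq\sum_i\mathbb Ef_i^2.\tag{5}
$$

#### B.2. Proof of Proposition 2 and inequality (1)

Let $f_i=Y_{ij}^b$, so that $\Delta_{bj}=\pm\delta(f)$.

(a) We have $\Delta_{1j}=q\sum_{A_i=1}f_i-p\sum_{A_i=0}f_i$. The two terms lie in $[0,k]$ and $[0,K]$, respectively. Thus $\mathbb E\Delta_{1j}^2\le k^2+\mathbb EK^2\le2k^2+k$.

(b) For complete $\Gamma$ we have $Y_{ij}^0=I(F_i=j)$, and (5) applies.

(c) Fix $i$, set its treatment to $b$, and regard it as a non-participant. This is an epidemic with $n-1$ participants that satisfies Assumptions 1 and 2. Let $\sigma$ be its vector of signs. By Lemma 2, (3), the Cauchy–Schwarz inequality and (5),
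$$
\sum_{l\ne i}\mathbb E|D_lf_i|=\frac{\big|\mathbb E[(f_i-\frac12)\delta(\sigma)]\big|}{pq}\le\frac12\sqrt{\frac n{pq}} .
$$
Insert this in (4) and use $|D_if_l|\le1$.

For (1), let $\sigma$ instead denote the signs of the original epidemic, and let $N=N_{0j}+N_{1j}$. When $p=1/2$, we have $\mathbb E|D_lf_i|\le2\mathbb E|D_lY_{ij}|$ for $l\neq i$. Therefore
$$
\sum_{i\ne l}\mathbb E|D_lf_i|\le2\Big|\sum_l\mathbb E[\sigma_lD_lN]\Big|=8\big|\mathbb E[N\delta(\sigma)]\big|\le4\sqrt{\mathbb EM\cdot\operatorname{Var}N},
$$
where we used $\mathbb E\delta(\sigma)=0$ and (5). Now apply (4). ∎

#### B.3. Proof of Proposition 1(a)

The logarithm is $8J/n$-Lipschitz on $[n/(8J),2n]$, and this interval contains every $M_{bj}$. Since $p\ge1/2$,
$$
\mathbb EL^2\le C\sum_j\Big(\frac{\mathbb E\Delta_{0j}^2}{k^2}+\frac{\mathbb E\Delta_{1j}^2}{n^2}\Big).
$$
Apply parts (b) and (c) of Proposition 2 in class I, and parts (a) and (b) in class II. In class III, apply part (c) to both arms and note that $k^{3/2}/n^2\le k^{-1/2}$. In class IV, it suffices that $L$ is bounded. ∎

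#### B.4. Proof of Proposition 4

We use the following central limit theorem (Hall & Heyde, 1980, Corollary 3.1). If martingale differences are bounded by constants tending to zero, and the sum of their conditional variances converges in probability to a constant, then their sum is asymptotically normal with that variance.

By Assumption 3, $Y_{ij}^0$ and $Y_{ij}^1$ are functions of $(i,F_i)$. The theorem therefore gives $\Delta_{bj}=O_P(s_n^{1/2})$. Expanding the logarithms,
$$
s_n^{1/2}(\hat\theta_{12}-\theta_{12})=s_n^{-1/2}\delta(f)+o_P(1),\qquad
f_i=\sum_{j=1}^2(-1)^{j+1}\Big(\frac{Y_{ij}^1}{p\mu_{1j}}+\frac{Y_{ij}^0}{q\mu_{0j}}\Big).
$$
At most one $j$ contributes to each $f_i$, and $Y_{ij}^1Y_{ij}^0=Y_{ij}^1$. Hence, in probability,
$$
\frac{pq}{s_n}\sum_if_i^2\ \to\ \sum_{j=1}^2\Big(\frac1{p\mu_{1j}}+\frac1{q\mu_{0j}}\Big)-\sum_{j=1}^2\Big(\frac1{\mu_{1j}}-\frac1{\mu_{0j}}\Big),
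$$
and the theorem gives asymptotic normality with this variance. The first sum is the limit of $s_n$ times Woolf's variance estimate. The second sum is nonnegative because $\mu_{1j}\le\mu_{0j}$. ∎

### C. Lower bounds

Split the participants into two fixed halves whose sizes differ by at most one. Let $H$ be either half, and let $m=|H|$. For a given assignment, let $h$ and $r=m-h$ be the numbers of placebo and vaccine recipients in $H$.

Divide the other half as evenly as possible into $J$ groups. Group $j$ acquires variant $j$ at time 1 regardless of treatment, and has no other contacts. This ensures that every epidemic below belongs to $\mathcal E$.

In the constructions, all unspecified times are infinite, and all transmissions have the form $\varphi(s)=s+\text{delay}$. Treatment acts only by removing specified routes into a vaccinated participant. Assumptions 1 and 2 therefore hold. We rescale time so that all infections precede $\tau$.

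Each construction is a prior on epidemics, independent of $A$. We may reveal some of its parameters to the estimator, after which only one of the $2J$ counts is unknown. Call it $M_*$. Some contrast equals $\pm\log M_*$ plus a known quantity. Solving for $M_*$ and truncating at $n$ turns any $\hat\theta$ into an estimator with
$$
|\hat M_*-M_*|\le nL.\tag{6}
$$
It thus suffices to bound the Bayes risk for $M_*$ under squared error, for each fixed assignment.

#### C.1. Sampling error

Fix a variant $x$ and draw $\Pi$ uniformly from $(0,1)$. Independently with probability $\Pi$, each member of $H$ is of a type that acquires $x$ at time 1 under placebo only.

The unknown part of $M_{0x}$ is Binomial$(r,\Pi)$ given $\Pi$, and the data are $h$ Bernoulli$(\Pi)$ observations. The expected posterior variance of $\Pi$ is $1/\{6(h+2)\}$. For every $\Gamma$, the Bayes risk is therefore at least
$$
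\frac{r^2}{6(h+2)}.\tag{7}
$$

#### C.2. A race between two variants

Take adjacent variants $x$ and $y$. Give each member of $H$ the type $x$ or $y$ by an independent fair coin, and reveal the types. Let $h_x$ and $h_y$ count the placebo recipients of each type.

For $j\in\{x,y\}$, add non-participants $v_0^j,\dots,v_m^j$. Introduce $j$ to $v_0^j$ at time 1, and let $v_{s-1}^j$ transmit $j$ to $v_s^j$ with delay 3. If the $s$th member of $H$ has type $j$, add a second route from $v_{s-1}^j$ to $v_s^j$ through that member. Both of its steps have delay 1, and the first works only under placebo. Then $v_m^j$ is infected at time $1+3m-h_j$.

The standard lower bound for the central binomial coefficient gives
$$
\mathbb P\big(h_y-h_x\in\{0,1\}\big)=\mathbb P\big(h_x-h_y\in\{0,1\}\big)\ge\frac1{2\sqrt{h+1}}.\tag{8}
$$
Add one more non-participant $g$, and draw a hidden $\beta$ uniformly from $\{0,1,2\}$. If two values of $\beta$ give the same record, and give values of $M_*$ that differ by $G$, then the Bayes risk given the types is at least $G^2/6$.

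*The vaccine arm.* Let $v_m^x$ transmit $x$ to $g$ with delay 1, and let $v_m^y$ transmit $y$ to $g$ with delay $\beta+3/2$. Then $g$ acquires $x$ exactly when $d=h_y-h_x\le\beta$. Let $g$ transmit $x$ to every member of type $x$, regardless of treatment, with delay $3m$. These contacts occur after both chains have ended.

Suppose that $d\in\{0,1\}$. The values $\beta=d$ and $\beta=d+1$ give the same record, since they differ only in the time of a blocked arrival. Vaccinating one placebo recipient of type $x$ raises $d$ by one. That participant then escapes infection under the smaller value of $\beta$ and is infected under the larger. Hence $M_{1x}$ differs by $h_x=\lfloor h/2\rfloor$. By (8), for every $\Gamma$ and $h\ge2$, the Bayes risk is at least
$$
c\,h^{3/2}.\tag{9}
$$

*The placebo arm.* If $\Gamma$ is not complete, choose $x,y,z$ to form an induced path, so that $x$ and $z$ are not adjacent. Exchange the two delays into $g$. Then $g$ acquires $y$ if $d'=h_x-h_y\le\beta$ and acquires $x$ otherwise, in either case by time $3m+2$.

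Introduce $z$ to $g$ at time $3m+3$. This succeeds exactly when $d'>\beta$. Let $g$ transmit only $z$, with delay 1, and only to placebo recipients of type $x$.

Suppose that $d'\in\{0,1\}$. Again $\beta=d'$ and $\beta=d'+1$ give the same record. Moving one vaccine recipient of type $x$ to placebo raises $d'$ by one. That participant then acquires $z$ under the smaller value of $\beta$ only. Hence $M_{0z}$ differs by the number of vaccine recipients of type $x$, which is Binomial$(r,1/2)$ and independent of $d'$. By (8), the Bayes risk is at least
$$
\frac{r^2}{48\sqrt{h+1}}.\tag{10}
$$

#### C.3. Epidemics that compute parity

For each $i\in H$, choose a set $X_i$ of pairwise non-adjacent variants. Introduce them to $i$ at time 1 under placebo only. For $j\in X_i$, call $(i,j)$ a *node* of color $j$ and depth 0, which is *on* if $a_i=0$.

Further nodes, called *gates*, are non-participants. A gate of color $j$ and depth $d\geq1$ is reached by $j$ from outside at time $2d+1$, and is *on* if it acquires $j$. Its inputs are nodes of smaller depth whose colors are adjacent to $j$. Each input transmits its own color to the gate with delay 1.

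An input that is on reaches the gate by time $2d$. The first such arrival succeeds and blocks $j$. By induction on depth, a gate is on exactly when none of its inputs is on, so it computes the NOR of its inputs.

We will also add *return links*, along which a gate transmits its color to a member of $H$. Their delays exceed the introduction times of all gates, so they do not change which gates are on.

Suppose that $\Gamma$ is not complete bipartite. Call a Boolean function of the assignment *available* if both it and its negation are computed by nodes of every color. A chain of single-input gates that follows a walk of length $s$ in $\Gamma$ negates its input $s$ times. Each $a_i$, $i\in H$, can therefore be made available:

- If $\Gamma$ is not bipartite, take $X_i=\{x\}$ for any $x$. There are walks of both parities from $x$ to every color.
- If $\Gamma$ is bipartite, take $X_i=\{x,x'\}$, with $x$ and $x'$ non-adjacent and on opposite sides. Walks from $x$ and from $x'$ to a given color have opposite parities.

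The NOR of two available functions can be computed in every color, using inputs of a neighboring color. One more layer gives its negation in every color. Thus any circuit of two-input NOR gates can be simulated with a constant factor increase in size. In particular, $O(m)$ gates suffice to build gates $g_0,g_1$ of any chosen color such that $g_s$ is on exactly when $h\equiv s\pmod2$.

Draw independent fair bits $\beta_0,\beta_1$, with subscripts read modulo 2.

*The vaccine arm.* Give $g_0$ and $g_1$ the color $x$. If $\beta_s=1$, add return links from $g_s$ to all of $H$, effective under both treatments. Since $g_{h+1}$ is off, the record does not depend on $\beta_{h+1}$. The contribution of $H$ to $M_{1x}$ is $r\beta_h+h\beta_{h+1}$. Any estimator therefore errs by at least $h/2$ with probability at least $1/2$, and the Bayes risk is at least
$$
h^2/4.\tag{11}
$$

*The placebo arm.* In class IV, we can choose the sets $X_i$ as above together with a variant $z\notin X_i$ that has no neighbor in $X_i$. If $\Gamma$ is not bipartite, take any non-adjacent pair $x,z$. If $\Gamma$ is bipartite, its missing edges between the two sides are not disjoint, so some $x$ has two non-neighbors $x',z$ on the opposite side.

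Give $g_0$ and $g_1$ the color $z$, and make the return links effective under placebo only. The contribution of $H$ to $M_{0z}$ is $h\beta_h+r\beta_{h+1}$. The Bayes risk is at least
$$
r^2/4.\tag{12}
$$

The example in Section 1.1 is the vaccine arm construction for the triangle, with $x=1$ and $(\beta_0,\beta_1)=(1,0)$. There $M_{01}\sim2n/3$, $M_{11}\sim5n/12$ and $M_{12}=M_{02}$, while $2N_{11}\sim n/6+\beta_hn/2$.

#### C.4. Proof of Proposition 1(b), (c) and Corollary 1

The maximum risk is at least the average Bayes risk over the finitely many applicable constructions and the two choices of $H$. One choice has $h\ge K/2$. If $K\le n/8$, both choices have $r\ge n/4$ and $h\le K$. By (6), the average risk given $A$ is at least a constant times each applicable entry below.

| Source | Lower bound | Conditions |
|---|---|---|
| (7) | $(K+1)^{-1}$ | $K\le n/8$ |
| (9) | $K^{3/2}/n^2$ | $K\ge4$ |
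| (10) | $(K+1)^{-1/2}$ | $K\le n/8$, $\Gamma$ not complete |
| (11) | $K^2/n^2$ | $\Gamma$ not complete bipartite |
| (12) | $1$ | $K\le n/8$, class IV |

If $K<4$, the first entry dominates $K^{3/2}/n^2$ up to a constant. If $K>n/8$, the second dominates $(K+1)^{-1/2}$, and the fourth is bounded away from zero. In each class, the average risk given $A$ is thus at least $c\rho(K)$.

The function $\rho$ is convex, so Jensen's inequality gives (b). Part (c) follows in the same way from (11).

All these constructions use $O(n)$ individuals. If $\Gamma$ is complete, we may take $x=1$, so that the bounds apply to $\theta_{12}$. Each participant can then be reached by only one variant.

The first claim of Corollary 1 follows from parts (a) and (b) with $k=n/2$. For the second, the construction for (11) gives $L\ge h/(2n)$ with conditional probability at least $1/2$, and $h/(2n)\to1/8$ in probability. ∎

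#### C.5. Proof of Proposition 3

Take adjacent variants $x,y$ and draw revealed types as in C.2. Use the gates of C.3, with $X_i$ consisting of the type of $i$. Set
$$
w=\lfloor\sqrt{k_*}\rfloor,\qquad\lambda(t)=\frac{e^{-8}w}{16}\Big/\binom{\max(t,w)}{w},
$$
and note that $\lambda$ is nonincreasing.

*Construction.* For every set $B$ of $w$ members of type $x$, every $i\in B$ and every $t\in\{0,\dots,m\}$, build a gate $g(B,i,t)$ of color $x$. Its inputs are the following gates of color $y$:

- For each member of $B\setminus\{i\}$, the negation of that member's node.
- For each set of $t+1$ members of type $y$, a gate that is on when all of them receive placebo. This is the NOR of their negations, which have color $x$.

Thus $g(B,i,t)$ is on exactly when all of $B\setminus\{i\}$ receive placebo and $h_y\le t$. Draw independent standard exponential variables $U_B$. Add a return link from $g(B,i,t)$ to $i$, effective under both treatments, if $U_B\le\lambda(t)$.

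*The unobserved count.* Fix an assignment with $h\ge k_*$, and let $O$ be the set of placebo recipients of type $x$. A return link can affect the record only if $i$ is the sole vaccinated member of $B$. The record is therefore determined by the types and the variables $U_B$ with $B\not\subseteq O$, which we reveal. Since $\lambda$ is nonincreasing, the unknown part of $M_{1x}$ is
$$
W=\Big|\bigcup\{B\subseteq O:\ U_B\le\lambda(h_y)\}\Big|.
$$
Let $W_s$ be the size of the union of the first $s$ terms in a sequence of independent uniform $w$-subsets of $O$. Given the revealed information, $W$ has the distribution of $W_\Lambda$, where $\Lambda$ is an independent Poisson variable with mean $\mu=\lambda(h_y)\binom{h_x}w$.

By Chebyshev's inequality, $|h_x-h_y|\le2\sqrt h$ with probability at least $3/4$. Work on this event, and take $k_0\ge64$. Then $\min(h_x,h_y)-w\ge h/4$, so
$$
\Big|\log\binom{h_x}w-\log\binom{h_y}w\Big|\le w\cdot\frac{2\sqrt h}{h/4}\le8 .
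$$
It follows that $e^{-16}w/16\le\mu\le w/16$.

*Its spread.* Put $s_-=\lfloor\mu-\sqrt\mu\rfloor$ and $s_+=\lceil\mu+\sqrt\mu\rceil$. For $k_0$ large enough, $s_-\ge0$ and $s_+\le2\mu$. By the central limit theorem, the events $\{\Lambda\le s_-\}$ and $\{\Lambda\ge s_+\}$ then each have probability at least $1/10$.

We have $s_+w\le w^2/8\le h_x/2$. Hence each of the first $s_+$ subsets adds at least $w/2$ new elements in expectation. With $G=(s_+-s_-)w$, the difference $W_{s_+}-W_{s_-}$ lies in $[0,G]$ and has mean at least $G/2$. It is therefore at least $G/4$ with probability at least $1/3$.

Given such a sequence of subsets, any number is at distance at least $G/8$ from $W_\Lambda$ throughout one of the two events $\{\Lambda\le s_-\}$ and $\{\Lambda\ge s_+\}$. Every estimator of $M_{1x}$ thus errs by at least
$$
G/8\ \ge\ w\sqrt\mu/4\ \ge\ c\,k_*^{3/4}
$$
with probability at least $\frac34\cdot\frac13\cdot\frac1{10}=\frac1{40}$.

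If $K\ge2k_*$, one of the two halves has $h\ge k_*$. Averaging over the choice of $H$ and applying (6) completes the proof. ∎
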